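# Exchangeability of Sequential Normalized Maximum Likelihood Forces Finite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction under logarithmic loss against a class of i.i.d. experts with common support. The class may be nonparametric, and no smoothness, compactness or entropy condition is imposed. For parametric models with an asymptotically normal maximum likelihood estimator, Hedayati and Bartlett showed that exchangeability of *sequential normalized maximum likelihood* (SNML) is equivalent to optimality of Bayesian prediction with Jeffreys prior. They left the nonparametric case open. We show that exchangeability by itself implies finite dimension and regularity. The maximized likelihood of $n$ outcomes must equal $c^n$ times that of a finite-dimensional regular exponential family, and the optimal strategy is Bayesian with the Jeffreys prior of that family. If the minimax regret is sublinear, then $c=1$ and the class has the same closure as the family. We also bound the dimension in terms of the regret of a single round, sharply up to a constant factor.

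**Index Terms:** Online Learning, Logarithmic Loss, Exchangeability, Nonparametric Models, Jeffreys Prior

## I. Introduction

A forecaster in online density estimation announces a density for each outcome before seeing it, and pays the negative logarithm of that density at the outcome. Its regret compares its total loss with that of the best expert for the whole sequence. For a known horizon $n$, the worst-case regret is minimized by normalized maximum likelihood (NML) [13]. Bayesian strategies and SNML [12] do not need the horizon, so it is natural to ask when they are exactly optimal.

Hedayati and Bartlett [8] proved that SNML is optimal precisely when it is exchangeable. Their main theorem adds that this is equivalent to optimality of a Bayesian strategy, and of Jeffreys prior in particular. It assumes a finite-dimensional parameter, continuous densities and Fisher information, and an asymptotically normal maximum likelihood estimator (MLE) that has a density or takes values in a lattice.

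We remove these assumptions for models with common support, and we strengthen the conclusion. An exchangeable SNML strategy is always the Jeffreys strategy of a finite-dimensional regular exponential family, and the minimax regret is $n\log c+\frac d2\log n+O(1)$. This settles the nonparametric question of [8] for such models. If a model has sublinear regret and its log likelihood ratios span an infinite-dimensional space, then no strategy is optimal at all horizons.

The main difficulty is to exclude regrets that grow faster than $\log n$ and slower than $n$. We show that the optimal prior gives equal mass to all relative entropy balls of a given radius centered in its support. Passing from the center of such a ball to a posterior draw lowers the expected log density by the same amount at every outcome. That amount is the growth rate of the regret, apart from $\log c$. A maximum principle on a compact set of densities shows that it is $O(1/n)$.

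The closest earlier results assume an exponential family from the start. Bartlett et al. [2] showed that the one-dimensional families with exchangeable SNML are the Gaussian, Gamma and Tweedie 3/2 families. Harremoës [6] related exact Bayesian optimality in any finite dimension to exact saddlepoint approximation. He observed that the family is then steep and that the posterior mean of the natural parameter is the MLE. He also conjectured that a smooth finite-dimensional model with Bayesian NML must be exponential. Our theorem gives this conclusion, for common support and sublinear regret, with neither of those two hypotheses.

Several ideas in the proof have precedents. Proportionality of the marginal and maximized likelihoods is used in [2, 6], and de Finetti-type representations are used in [5, 7]. Measures that give equal mass to metric balls of equal radius were studied by Christensen [3] and by Kirchheim and Preiss [10], whose regularity theorem is a Euclidean analogue of ours. The dimension bound adapts a determinant argument of Lewis [11].

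## II. Definitions and Notation

Outcomes lie in a standard Borel space $\mathcal X$ with a $\sigma$-finite measure $\lambda$. We write $dx$ for $d\lambda(x)$, $x^n=(x_1,\dots,x_n)$, and $f(x^n)=\prod_i f(x_i)$. Let $\mathcal D$ be the space of probability densities with the $L^1$ metric, with versions chosen so that $f(x)$ is jointly measurable. Identities between densities, and positivity of elements of $\mathcal D$, are understood almost everywhere (a.e.). Relative entropy is $D(g\|f)=\int g\log(g/f)$.

**Definition 1** (Model). *A model is any set $\mathcal P$ of probability densities. Its maximized likelihood is $M(x^n)=\sup_{p\in\mathcal P}p(x^n)$. It has* common support *if some countable set $\mathcal P_0\subseteq\mathcal P$ of strictly positive densities gives the same supremum for every $n$ and a.e. $x^n$. We then compute $M$ from $\mathcal P_0$.*

This includes every model of positive densities $p_\theta(x)$ that are continuous in a parameter from a separable space. It also allows members with zeros, as in the class of log-concave densities.

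As in [2], we condition on an initial sequence of length $m\ge1$. We assume throughout that conditional NML is defined, that is,
$$\int M(x^m,y^k)\,dy^k<\infty\qquad\text{for all }k\ge0\text{ and a.e. }x^m.\tag{1}$$

**Definition 2** (NML). *The NML strategy for horizon $n$ is*
$$p^{(n)}_{nml}(x_{m+1}^n\mid x^m)=M(x^n)\,e^{-R_n(x^m)},\qquad R_n(x^m)=\log\int M(x^m,y^{n-m})\,dy^{n-m}.$$

The conditional regret of a strategy $q$ is $\log\big(M(x^n)/q(x_{m+1}^n\mid x^m)\big)$. NML is the unique minimax strategy, and $R_n(x^m)$ is the minimax value [4, 8].

**Definition 3** (SNML). *The SNML strategy is*
$$p_{snml}(y\mid x^n)=\frac{M(x^n,y)}{M(x^n)Z(x^n)},\qquad Z(x^n)=\int\frac{M(x^n,y)}{M(x^n)}\,dy .$$
*It is* exchangeable *given $x^m$ if $p_{snml}(x_{m+1}^n\mid x^m)$ is symmetric in $x_{m+1},\dots,x_n$ for every $n$.*

Since $M(x^n,y)\ge p(x^n)p(y)$ for each $p\in\mathcal P_0$, we have $Z\ge1$.

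**Definition 4** (Bayesian). *A prior is a $\sigma$-finite measure $\Pi$ on $\mathcal D$. Its marginal likelihood is $L(x^n)=\int f(x^n)\,d\Pi(f)$. Its Bayesian strategy is $L(x^n)/L(x^m)$, provided that $0<L(x^m)<\infty$.*

The prior need not be carried by $\mathcal P$. We will use de Finetti's theorem in the following form [9]: a consistent family of symmetric finite measures on the spaces $\mathcal X^n$ is a mixture of product measures $P^n$, and the mixing measure is unique.

**Definition 5** (Exponential Family). *An exponential family $\mathcal E$ of dimension $d\ge0$ consists of the densities*
$$q_\theta(x)=q_0(x)e^{\theta\cdot t(x)-A(\theta)},\qquad \theta\in\Theta=\{\theta\in\mathbb R^d:A(\theta)<\infty\},$$
*where $q_0$ is a positive density, $A$ is the log normalizer, and $1,t_1,\dots,t_d$ are linearly independent. It is* regular *if $\Theta$ is open. Its Jeffreys prior is $J(d\theta)=\sqrt{\det\nabla^2A(\theta)}\,d\theta$, and its maximized likelihood is $M_{\mathcal E}$.*

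On the interior $\Theta^\circ$, the function $A$ is smooth and strictly convex. The map $\nabla A$ is injective there, with values in the interior $\mathcal C$ of the convex hull of the support of $t$ [1].

## III. Main Results

Theorem III.1 characterizes optimality without a parametrization. Theorem III.10 then bounds the dimension that arises.

**Theorem III.1.** *Let $\mathcal P$ be a model with common support that satisfies (1). The following are equivalent, where equality of strategies is required for all $n\ge m$ and a.e. $x^n$.*

*(a) SNML is exchangeable given $x^m$, for a set of $x^m$ of positive measure.*

*(b) NML = SNML.*

*(c) NML = Bayesian, for some prior on $\mathcal D$.*

*(d) NML = Bayesian with the Jeffreys prior of a regular exponential family $\mathcal E$ of finite dimension $d$, and there is a constant $c\ge1$ such that $M(x^n)=c^nM_{\mathcal E}(x^n)$ for all $n\ge m$.*

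*When these hold, every prior in (c) is a multiple of $J$, and*
$$R_n(x^m)=n\log c+\frac d2\log\frac n{2\pi}+\log\int q_\theta(x^m)\,J(d\theta)+o(1).\tag{2}$$
*If moreover $R_n=o(n)$, then $\mathcal P$ lies in the $L^1$ closure of $\mathcal E$, and the positive members of $\mathcal P$ form a dense subset of $\mathcal E$.*

**Remark III.2.** One initial sequence of positive mass suffices in (a). In [8] a single initial sequence $z$, possibly of mass zero, is fixed, and identities are required on *every* continuation. That setting is also covered, for positive densities that are continuous in $\theta$ and satisfy (1). If a Bayesian strategy equals NML on every continuation of $z$, then (4) below holds for all sequences beginning with $z$, and the proof can start at that point.

*Proof of Theorem III.1.* The implication (d) ⇒ (c) is immediate, and the next two are as in [8].

(c) ⇒ (b): The Bayesian prediction at round $k$ equals that of $p^{(k)}_{nml}$, which is the SNML prediction.

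(b) ⇒ (a): $M$ is symmetric.

(a) ⇒ (d): We assume (a) and proceed through seven lemmas. Replacing $\lambda$ by an equivalent measure affects none of the claims, so we take $\lambda$ to be a probability measure.

**Lemma III.3.** *There are a set $G\subseteq\mathcal X^{2m}$ of positive measure, a prior $\Pi$, and constants $\Phi_n\in(0,1]$ such that $L(x^n)=\Phi_nM(x^n)$ for $n\ge2m$ and a.e. $x^n$ with $x^{2m}\in G$. Also, $\int_Gf(x^{2m})\,dx^{2m}>0$ for $\Pi$-a.e. $f$.*

*Proof.* Let $G_0$ be the set in (a). For $z\in G_0$,
$$p_{snml}(x^j\mid z)=\frac{M(z,x^j)}{M(z)\prod_{i<j}Z(z,x^i)}.$$
The product is symmetric in $x^j$ and does not involve $x_j$, so it is a.e. constant. (This is the equalizer argument of [8].) Hence $Z(z,x^j)=\gamma_{m+j}(z)$. For $j\ge m$, exchanging $z$ with $x^m\in G_0$ shows that $\gamma_{m+j}$ does not depend on $z$. Put $\Phi_n=1/(\gamma_{2m}\cdots\gamma_{n-1})$.

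Let $\rho(z)=1_{G_0}(z)/(1+\int M(z,x^m)dx^m)$. For $0\le\sigma\le\rho$, the densities $\Phi_{m+j}\int\sigma(z)M(z,x^j)\,dz$, $j\ge m$, are symmetric and consistent. Let $\Pi_\sigma$ be their de Finetti measure.

Since $M$ is submultiplicative, every measurable $B\subseteq\mathcal X^m$ satisfies
$$\int P^m(B)^k\,d\Pi_\sigma(P)\le\Big(\int_BM\Big)^k\qquad(k\ge1).$$
Thus $P^m(B)\le\int_BM$ for $\Pi_\sigma$-a.e. $P$. Apply this to the null set $\{M=\infty\}$ and to the sets $B\cap\{M\le i\}$, with $i\in\mathbb N$ and $B$ in a countable generating algebra. It follows that $P\ll\lambda$, so $\Pi_\sigma$ is a measure on $\mathcal D$.

Write $w_\sigma(f)=\int\sigma(z)f(z)dz$. The measures $w_\sigma\Pi_\rho$ and $w_\rho\Pi_\sigma$ are equal, because both have the mixture densities $\Phi_{2m+j}\iint\rho(z)\sigma(z')M(z,z',x^j)\,dz\,dz'$. Define $\Pi=\Pi_\rho/w_\rho$ on $\{w_\rho>0\}$. Then
$$\int\sigma(z)L(z,x^j)\,dz=\int_{\{w_\rho>0\}}f(x^j)\,d\Pi_\sigma(f).$$
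If $w_\rho(f)=0$, then $f(x^m)=0$ a.e. on $G_0$. So for $x^m\in G_0$ the right side equals $\Phi_{m+j}\int\sigma(z)M(z,x^j)dz$. As $\sigma$ is arbitrary, the lemma holds with $G=G_0\times G_0$. □

We next attach weights to outcomes. For a sequence $x^k$ and a nonzero $a\in[0,\infty)^k$, put
$$|a|=\sum_i a_i,\qquad f^a=\prod_i f(x_i)^{a_i},\qquad M(a)=\sup_{p\in\mathcal P_0}p^a,\qquad L(a)=\int f^a\,d\Pi .$$
An ordinary sequence has unit weights, and $a+\varepsilon\delta_y$ means that $y$ is appended with weight $\varepsilon$. Both $\log M$ and $\log L$ are convex in $a$.

Call $a$ *balanced* if $a_i\le|a|/m$ for all $i$, and *strictly balanced* if $0<a_i<|a|/m$ for all $i$. A balanced vector is a nonnegative combination of indicators of $m$-element sets. Hence, for a.e. $x^k$, we have $M(a)<\infty$ for all balanced $a$.

**Lemma III.4.** *$\Pi$-almost every $f$ is positive. There are $c\ge1$ and a measure $\nu$ on $[0,\infty)$, with $0$ in its support, that have the following property. Put*
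$$\tilde M(a)=c^{-|a|}M(a),\qquad T_a(f)=\frac1{|a|}\log\frac{\tilde M(a)}{f^a},\qquad\varphi(s)=\int e^{-su}\,\nu(du).$$
*For a.e. $x^k$ and every balanced $a$, the image of $\Pi$ under $T_a$ is $\nu$. In particular,*
$$L(a)=\varphi(|a|)\,\tilde M(a).\tag{3}$$
*Moreover, $\varphi(m)<\infty$.*

*Proof.* We first show that, for a.e. $x^k$ with $x^{2m}\in G$ and all positive integer weights,
$$L(a)=\Phi_{|a|}M(a).\tag{4}$$
This needs an argument, because sequences with repetitions may form a null set. The measure $\lambda$ is a Borel image of Lebesgue measure on the circle, so for this step we may take $\mathcal X=\mathbb R/\mathbb Z$. Replace $x_i$ by the $a_i$ points $x_{ij}=x_i+\delta\xi_{ij}$, where the $\xi_{ij}$ are independent and uniform on $[0,1]$. Let $F$ be $M$ or $L$, and let $F_\delta$ be its value on the perturbed sequence.

Translation is continuous in measure. So along a sequence $\delta\to0$, all of the following hold a.e.:

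- $p(x_{ij})\to p(x_i)$ for each $p\in\mathcal P_0$, and $f(x_{ij})\to f(x_i)$ for $\Pi$-a.e. $f$.
- For each choice of $j_1,\dots,j_k$, the value of $F$ at the points $(x_{ij_i})_i$ with weights $a$ tends to $F(a)$.
- $(x_{i1})_{i\le2m}$ is eventually in $G$.

The first fact gives $\liminf F_\delta\ge F(a)$, with Fatou's lemma in the case of $L$. By log-convexity, $F_\delta$ is at most the geometric mean of the values in the second fact, so $\limsup F_\delta\le F(a)$. The perturbed sequence has an absolutely continuous law, so the third fact and Lemma III.3 give (4).

Now suppose that such an $a$ is also balanced, and let $V_a=(f^a/M(a))^{1/|a|}$. By (4),
$$\int V_a^{j|a|}\,d\Pi=\Phi_{j|a|}\le1\qquad(j\ge1).$$
So $V_a\le1$ a.e. For two such weighted sequences $a$ and $a'$, the moments of $V_a$ and $V_{a'}$ agree at all positive multiples of $|a||a'|$. Uniqueness in the Hausdorff moment problem shows that they have the same image measure on $(0,1]$. Let $1/c$ be the top of its support, and let $\nu$ be its image under $v\mapsto-\log(cv)$.

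Then $\varphi(2m)<\infty$, and (3) holds on these sequences for positive rational balanced weights. By continuity of finite convex functions, it holds for all strictly balanced weights with $|a|>2m$.

Finally, let $a$ be balanced, with $|a|>2m$, on an arbitrary sequence outside a null set. Prefix an element of $G$, and let $b$ be the unit weights on the longer sequence. Then (3) holds for $a+\varepsilon b$. As $\varepsilon\downarrow0$, we have $M(a+\varepsilon b)\to M(a)$, because $M(a+\varepsilon b)\le M(a)M(b)^\varepsilon$ and the members of $\mathcal P_0$ are positive. Since $f^b\le M(b)$, monotone convergence gives
$$\int_{\{f^b>0\}}f^a\,d\Pi=\varphi(|a|)\tilde M(a).$$
Apply this first to a sequence $(z,y)$ with $z\in G$, with weight $2$ on each point of $z$ and weight $0$ on $y$. Comparison with (4) gives $\Pi\{f(z)>0,\ f(y)=0\}=0$. By Fubini's theorem and the last claim of Lemma III.3, $\Pi$-a.e. $f$ is positive.

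The restriction on the integral can therefore be dropped. Thus (3) holds for all large multiples of any balanced $a$, and uniqueness of Laplace transforms identifies the image of $\Pi$ under $T_a$. Lastly, (1) gives
$$\varphi(m)\tilde M(x^m)=L(x^m)=\varphi(2m)\int\tilde M(x^m,y^m)\,dy^m<\infty.\qquad\square$$

Define
$$\mathcal G=\{g\in\mathcal D:\ g(x^n)\le\tilde M(x^n)\text{ a.e., for all }n\ge m\}.$$
This set is closed and contains $\Pi$-a.e. $f$. We take a positive member of $\mathcal G$ as the new base measure, so that the constant density $1$ belongs to $\mathcal G$.

From now on, let $\rho=1/(1+\tilde M)$ on $\mathcal X^m$, and let $w(f)=\int\rho(z)f(z)dz>0$. By (3), $\int w\,d\Pi<\infty$. Since $0$ is in the support of $\nu$, we have $1/\varphi(s)=e^{o(s)}$ and $\varphi(s+1)/\varphi(s)\to1$. In particular,
$$\int\rho(x^m)\tilde M(x^n)\,dx^n=\frac{\int w\,d\Pi}{\varphi(n)}=e^{o(n)}.\tag{5}$$
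For $s>m$, put $\tau(s)=-\varphi'(s)/\varphi(s)$.

**Lemma III.5.** *Let $g\in\mathcal D$. Suppose that $g\in\mathcal G$, or that $D(g\|f)<\infty$ on a set of positive $\Pi$-measure. Then there is $\kappa(g)\ge0$ such that the restriction of $\Pi$ to $\{D(g\|f)<\infty\}$ has image $\nu$ under $f\mapsto D(g\|f)-\kappa(g)$. Thus*
$$\int e^{-sD(g\|f)}\,d\Pi(f)=e^{-s\kappa(g)}\varphi(s).\tag{6}$$
*If $g\in\mathcal G$, then $\kappa(g)=0$.*

*Proof.* Let $Y_1,Y_2,\dots$ be i.i.d. with density $g$. Put
$$k_n=\frac1n\log\frac{g(Y^n)}{\tilde M(Y^n)},\qquad D_n(f)=\frac1n\log\frac{g(Y^n)}{f(Y^n)}=k_n+T_{Y^n}(f).$$
Almost surely, $D_n(f)\to D(g\|f)\in[0,\infty]$ for $\Pi$-a.e. $f$. By (5), Markov's inequality and the Borel–Cantelli lemma, $\liminf k_n\ge0$. If $g\in\mathcal G$, then $k_n\le0$, so $k_n\to0$. In the other case $k_n$ is bounded, because $k_n\le D_n(f)$ for $\Pi$-a.e. $f$.

Since $\Pi$ may be infinite, we check that no mass escapes. Split $Y^n$, with $n=jm$, into blocks $B_1,\dots,B_j$ of length $m$. For $\delta>0$,
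$$\mathbb E\Big[\rho(B_1)\prod_{i=2}^j(\rho(B_i)+\delta)\int_{\{w<\delta\}}e^{-nD_n}d\Pi\Big]\le(2\delta)^{j-1}\int w\,d\Pi .$$
By Borel–Cantelli and the strong law, the integral over $\{w<\delta\}$ is almost surely at most $e^{-j\beta(\delta)+o(j)}$, where
$$\beta(\delta)=\mathbb E\log\frac{\rho(B_1)+\delta}{2\delta}\to\infty\qquad(\delta\downarrow0).$$
So for each $R$ there is $\delta$ such that $\Pi\{w<\delta,\ D_n\le R\}\to0$. On the other hand, $\Pi\{w\ge\delta\}<\infty$.

Fix a realization with these properties, and a subsequence of multiples of $m$ along which $k_n\to\kappa$. Let $h\ge0$ be continuous with compact support. By Lemma III.4,
$$\int h(D_n)\,d\Pi=\int h(k_n+u)\,\nu(du).$$
Use dominated convergence on $\{w\ge\delta\}$ and Fatou's lemma on its complement. In the limit, $\int h(D(g\|f))\,d\Pi=\int h(\kappa+u)\,\nu(du)$. □

For $g\in\mathcal G$ and $s>m$, let $\mathbb E_{g,s}$ denote expectation over $f$ under the probability measure $e^{-sD(g\|f)}\Pi(df)/\varphi(s)$. Under this measure, $D(g\|f)$ has mean $\tau(s)$ and finite moments of all orders.

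**Lemma III.6.** *Let $g\in\mathcal G$ be positive. If $\int\psi=0$ and $\psi/g$ is bounded, then $\xi(f)=\int\psi\log(f/g)$ satisfies $\mathbb E_{g,s}\xi=0$, and $s\,\mathbb E_{g,s}\xi^2$ does not depend on $s$. Moreover,*
$$\mathbb E_{g,s}\log f(y)=\log g(y)-\tau(s)\qquad\text{for a.e. }y.\tag{7}$$

*Proof.* For small $|\varepsilon|$, the density $g_\varepsilon=g+\varepsilon\psi$ is bounded above and below by positive multiples of $g$. So $D(g_\varepsilon\|f)$ is finite exactly when $D(g\|f)$ is, and then
$$D(g_\varepsilon\|f)=D(g_\varepsilon\|g)+D(g\|f)-\varepsilon\xi(f).$$
By (6),
$$\log\mathbb E_{g,s}e^{s\varepsilon\xi}=s\big(D(g_\varepsilon\|g)-\kappa(g_\varepsilon)\big).$$
The bracket does not depend on $s$ and is bounded above by $O(\varepsilon^2)$. Its first two derivatives at $0$ give the claims about $\xi$.

By Fubini's theorem, $y\mapsto\mathbb E_{g,s}\log(f(y)/g(y))$ is $g$-integrable and has zero integral against every such $\psi$. It is therefore constant. Its integral against $g$ is $-\tau(s)$, which proves (7). □

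The next lemma constructs a substitute for the MLE and proves a Pythagorean identity for it. Let $\mathbb E_a$ denote expectation under the posterior $f^a\,\Pi(df)/L(a)$.

**Lemma III.7.** *For a.e. sequence and every balanced $a$ with $s=|a|>m$, the function*
$$g_a(y)=\frac1c\lim_{u\to\infty}\ \sup_{p\in\mathcal P_0}p(y)\Big(\frac{p^a}{M(a)}\Big)^u\tag{8}$$
*is a probability density. It satisfies $\log g_a(y)=\mathbb E_a\log f(y)+\tau(s)$, and*
$$D(g_a\|f)=T_a(f)\qquad\text{for }\Pi\text{-a.e. }f.\tag{9}$$
*Furthermore, each positive $g\in\mathcal G$ satisfies $D(g_b\|g)=T_b(g)$ for a.e. $b\in\mathcal X^n$, $n>m$.*

*Proof.* The function in (8) is the decreasing limit of $\tilde M(ua+\delta_y)/\tilde M(ua)$. By (3), this ratio integrates to $\varphi(us)/\varphi(us+1)$, which tends to $1$. So $g_a$ is a density. With $\varepsilon=1/u$, the same ratio equals
$$\Big(\frac{\tilde M(a+\varepsilon\delta_y)}{\tilde M(a)}\Big)^{1/\varepsilon}=\Big(\frac{\varphi(s)}{\varphi(s+\varepsilon)}\,\mathbb E_af(y)^\varepsilon\Big)^{1/\varepsilon},$$
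which tends to $\exp(\mathbb E_a\log f(y)+\tau(s))$.

Apply Tonelli's theorem to the nonnegative function $g_a\log(g_a/f)-g_a+f$. This gives $\mathbb E_aD(g_a\|f)=\tau(s)=\mathbb E_aT_a$. Also, (6) gives
$$\mathbb E_a\,e^{-s(D(g_a\|f)-T_a(f))}\le1.$$
Equality therefore holds in Jensen's inequality, which proves (9).

For the last claim, apply $\mathbb E_{g,s}$ to (9) with $a=b$. By (7) and Tonelli's theorem, the left side becomes $D(g_b\|g)+\tau(s)$. For a.e. $b$, the right side becomes $T_b(g)+\tau(s)$. □

We can now exclude nonparametric rates.

**Lemma III.8.** *As $s\to\infty$, $\tau(s)=O(1/s)$.*

*Proof.* Let $\Delta(g)=D(1\|g)=-\int\log g$, and let $K=\{g\in\mathcal G:\Delta(g)\le2\}$. The members of $K$ are positive. The set $K$ is closed, since $\Delta$ is lower semicontinuous.

*Step 1: $K$ is compact.* Choose $\varepsilon>0$ with $\lambda^m\{\rho\ge\varepsilon\}\ge1/2$. The data processing inequality, applied to this event, shows that $w\ge\delta_0$ on $K$ for some $\delta_0>0$. So every $g\in K$ satisfies
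$$g(y^k)\le F_k(y^k):=\delta_0^{-1}\int\rho(z)\tilde M(z,y^k)\,dz,$$
and $\int F_k=e^{o(k)}$ by (5).

If $K$ were not totally bounded, it would contain infinitely many densities with $\int\sqrt{g_ig_j}\le e^{-\eta}$ for $i\ne j$ and some $\eta>0$. Taking $l=\lfloor e^{k\eta}\rfloor$ of them, we would get
$$\int F_k\ge\int\max_ig_i(y^k)\ge l-\sum_{i<j}\int\min\big(g_i(y^k),g_j(y^k)\big)\ge\frac l2,$$
a contradiction.

*Step 2: an averaging inequality.* Let $Y_i$ be i.i.d. from $\lambda$. By Lemma III.7 and the proof of Lemma III.5, $D(g_{Y^n}\|1)=T_{Y^n}(1)\to0$ almost surely. Pinsker's inequality gives $\mathbb E\|g_{Y^n}-1\|_1\to0$. Hence the measure of
$$N=\big\{y:\ \lambda^n\{b:g_b(y)\ge1/2\}\ge1/2\big\}$$
tends to $1$ as $n\to\infty$. Fix $n>m$ so large that $\int_{N^c}F_1\le1/10$. Then $\int_Ng\ge9/10$ for all $g\in K$. By the definition of $N$, if $S\subseteq\mathcal X^n$ has measure at least $3/4$, then
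$$\int_Nh(y)\,dy\le8\int_S\int g_b(y)h(y)\,dy\,db\qquad\text{for all }h\ge0.\tag{10}$$

*Step 3: the map $g\mapsto\log g$ is continuous from $K$ to $L^1(N)$.* Let $g_i\to g$ in $K$. Passing to a subsequence, we may assume convergence a.e. For a.e. $b$, Lemma III.7 gives
$$D(g_b\|g_i)=T_b(g_i)\to T_b(g)=D(g_b\|g)<\infty .$$
By Scheffé's lemma, the nonnegative functions $g_b\log(g_b/g_i)-g_b+g_i$ converge in $L^1$. Hence $\int g_b|\log(g_i/g)|\to0$. By Egorov's theorem this convergence is uniform on a set $S$ of measure at least $3/4$, and (10) proves the claim.

*Step 4: a variance bound.* Fix $g\in K$. Choose $\delta>0$ and a set $S$ of measure at least $3/4$ on which $g(b)\ge\delta$ and $T_b(g)\le1/\delta$. Any two densities satisfy $\int u|\log(u/v)|\le D(u\|v)+2$. So, for positive $f\in\mathcal G$ and a.e. $b\in S$,
$$\int g_b\Big|\log\frac fg\Big|\le T_b(f)+T_b(g)+4\le\frac2\delta+4+\frac1n\log^+\frac{g(b)}{f(b)}.$$
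Since $\int g(b)\log^+(g(b)/f(b))\,db\le nD(g\|f)+1$, inequality (10) yields
$$\int_N|\log(f/g)|\le C_g\,\big(1+D(g\|f)\big).\tag{11}$$

For a bounded $\psi$ supported on $N$, put $\xi_\psi(f)=\int(\psi-g\int\psi)\log(f/g)$. Then
$$\int\psi\log f=\int\psi\log g-D(g\|f)\int\psi+\xi_\psi(f).\tag{12}$$
Lemma III.6 applies when $\psi$ is replaced by $\psi1_{\{g\ge1/i\}}$. By (11) and dominated convergence, the resulting variables converge to $\xi_\psi$ in mean square, for each $s>m$. Therefore
$$\mathbb E_{g,s}\xi_\psi=0,\qquad\mathbb E_{g,s}\xi_\psi^2=C_{g,\psi}/s.\tag{13}$$

*Step 5: a maximum principle.* Let $U(g)=-\lambda(N)^{-1}\int_N\log g$, and let $K'=\{g\in K:U(g)\ge1/2\}$. By Steps 1 and 3, $K'$ is compact.

If $g\in K$ is constant on $N$, that constant is at least $9/10$, so $g\notin K'$. Each $g\in K'$ therefore admits a bounded $\psi$ supported on $N$ with $\int\psi=0$ and $\int\psi\log g>1$. By compactness and Step 3, finitely many such functions $\psi_i$ can be chosen so that
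$$Q(g)=\sum_i\Big(\int\psi_i\log g\Big)^2>1\qquad\text{on }K'.$$

On $\{g\in\mathcal G:\Delta(g)<\infty\}$, define
$$\Omega(g)=\min\{U(g),1\}-\tfrac12\Delta(g)-Q(g).$$
We have $\Omega(1)=0$, whereas $\Omega<0$ on $K'$ and outside $K$. Since $\Omega$ is upper semicontinuous on $K$, it attains its global maximum at some $g\in K$ with $U(g)<1/2$. This $g$ does not depend on $s$.

Write $\mathbb E=\mathbb E_{g,s}$ and $D=D(g\|f)$. By (7), (12) and (13),
$$\mathbb E\Delta(f)=\Delta(g)+\tau(s),\qquad\mathbb EQ(f)=Q(g)+O(1/s),\qquad U(f)=U(g)+D+\xi,$$
where $\mathbb E\xi=0$ and $\mathbb E\xi^2=O(1/s)$. Since $U(g)<1/2$,
$$(U(f)-1)^+\le(D-\tfrac14)^++(\xi-\tfrac14)^+\le(D-\tfrac14)^++\xi^2 .$$
The mean of $(D-\frac14)^+$ is $\varphi(s)^{-1}\int(u-\frac14)^+e^{-su}\nu(du)\le e^{-s/4+o(s)}$. Hence
$$\mathbb E\min\{U(f),1\}\ge U(g)+\tau(s)-O(1/s).$$
Almost surely $f\in\mathcal G$ and $\Delta(f)<\infty$, so maximality gives
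$$0\ge\mathbb E\,\Omega(f)-\Omega(g)\ge\tfrac12\tau(s)-O(1/s).\qquad\square$$

**Lemma III.9.** *The prior $\Pi$ is carried by an exponential family of finite dimension.*

*Proof.* By Lemma III.8, there is an integer $r_0$ such that $\varphi(s)\ge s^{-r_0/2}$ for large $s$. Fix $x^k$, with $k>m$, outside a null set. Let $v(f)\in\mathbb R^r$ consist of $r$ of the numbers $\log(f(x_i)/f(x_k))$, and suppose that $v$ is not concentrated on a hyperplane under $\Pi$. We claim that $r\le r_0$.

Let $a(0)$ give weight $1/k$ to each point. For small $\beta\in\mathbb R^r$, define balanced weights of total mass $1$ by $f^{a(\beta)}=f^{a(0)}e^{\beta\cdot v(f)}$. Put $h(\beta)=\log\tilde M(a(\beta))$. By (3),
$$\int f^{sa(0)}e^{s\beta\cdot v}\,d\Pi=\varphi(s)e^{sh(\beta)}.$$
So $h$ is smooth, and under $\mathbb E_{sa(\beta)}$ the vector $v$ has mean $\nabla h(\beta)$ and nonsingular covariance $\nabla^2h(\beta)/s$. As $\beta$ ranges over a small closed ball, these means cover a ball in $\mathbb R^r$.

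By Chebyshev's inequality, the ball $B_\beta$ of radius $C/\sqrt s$ around $\nabla h(\beta)$ contains $v$ with posterior probability at least $1/2$. Therefore
$$\varphi(s)\le2\int_{\{v\in B_\beta\}}e^{-sT_{a(\beta)}}d\Pi\le C'\int_{\{v\in B_\beta\}}e^{-mT_{a(0)}}d\Pi .$$
Here we used $T_{a(\beta)}\ge0$, and the fact that $T_{a(\beta)}-T_{a(0)}$ is bounded when $v$ is. We can choose on the order of $s^{r/2}$ disjoint balls $B_\beta$. Summing over them gives $\varphi(s)=O(s^{-r/2})$, which proves the claim.

Thus $(\log f(x_i))_{i\le k}$ lies in a fixed subspace of dimension at most $r_0+2$, for $\Pi$-a.e. $f$. Take $k>\max(m,r_0+2)$. By Fubini's theorem, for $\Pi^k$-a.e. $(f_1,\dots,f_k)$, the determinant of $(\log f_j(x_i))_{i,j}$ vanishes for a.e. $x^k$. So the functions $\log f_j$ are linearly dependent.

Let $l$ be the largest integer for which $\log f_1,\dots,\log f_l$ are linearly independent on a set of positive $\Pi^l$-measure. By Fubini's theorem again, the span of some such $l$-tuple contains $\log f$ for $\Pi$-a.e. $f$. □

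*Completion of the proof of Theorem III.1.* Let $\mathcal E$ be a family of least dimension $d$ that carries $\Pi$. Regard $\Pi$ as a measure on $\Theta$. It is not concentrated on a hyperplane. If $d=0$, statement (d) follows at once from (3), so suppose that $d\ge1$.

*The maximized likelihood.* Every $\mu\in\mathcal C$ is the weighted mean of $t$ for some balanced $a$ with $|a|=1$, on a sequence to which Lemmas III.4 and III.7 apply. Indeed, $\mu$ lies in the convex hull of the $t(x_i)$ for a set of sequences of positive measure, and we can concatenate $m$ of these and average their weights. By (3),
$$\int e^{s(\theta\cdot\mu-A(\theta))}\,\Pi(d\theta)=\varphi(s)e^{sH(\mu)},\qquad H(\mu)=\log\big(\tilde M(a)/q_0^a\big).$$
So $H$ depends only on $\mu$, is smooth, and has a positive definite Hessian. The map $\theta(\mu)=\nabla H(\mu)=\mathbb E_{sa}\theta$ is therefore open.

Lemma III.7 gives $g_{sa}=q_{\theta(\mu)}$. Hence $\theta(\mu)\in\Theta$, and by openness $\theta(\mu)\in\Theta^\circ$. Identity (9) now reads
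$$A(\theta)-A(\theta(\mu))-(\theta-\theta(\mu))\cdot\nabla A(\theta(\mu))=A(\theta)-\theta\cdot\mu+H(\mu)$$
for $\Pi$-a.e. $\theta$. It follows that $\nabla A(\theta(\mu))=\mu$ and $H(\mu)=\sup_\theta(\theta\cdot\mu-A(\theta))$.

Thus $\tilde M=M_{\mathcal E}$ on balanced weights whose mean lies in $\mathcal C$. For a.e. $x^n$ with $n\ge m$, append $\varepsilon a$ and let $\varepsilon\downarrow0$, as in Lemma III.4. This gives $\tilde M(x^n)=M_{\mathcal E}(x^n)$. Also, every $\theta'\in\Theta^\circ$ is of the form $\theta(\mu)$, so
$$\int e^{-sD(q_{\theta'}\|q_\theta)}\,\Pi(d\theta)=\varphi(s)\qquad(\theta'\in\Theta^\circ).\tag{14}$$

*The prior.* Let $h\ge0$ be continuous with compact support in $\Theta^\circ$. Integrate (14) against $(s/2\pi)^{d/2}h(\theta')J(d\theta')$. On a compact neighborhood in $\Theta^\circ$ of the support of $h$, Laplace's method shows that the integral over $\theta'$ tends to $h(\theta)$ uniformly in $\theta$. For $\theta$ outside that neighborhood, convexity bounds the divergence away from zero. By (14) with $s=m$, the contribution of those $\theta$ is exponentially small. Hence
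$$(s/2\pi)^{d/2}\varphi(s)\int h\,dJ\to\int h\,d\Pi .$$
So $\alpha=\lim_s(s/2\pi)^{d/2}\varphi(s)$ exists and is finite, and $\Pi=\alpha J$ on $\Theta^\circ$. If $\alpha$ were $0$, (14) would make $\varphi$ decay exponentially. Thus $\alpha>0$, and we rescale $\Pi$ so that $\alpha=1$.

*Regularity.* Suppose that $\theta_0\in\Theta\setminus\Theta^\circ$. The density $g=q_{\theta_0}$ lies in $\mathcal G$. Apply (7) at $d+1$ points with affinely independent values of $t$. This gives $\mathbb E_{g,s}\theta=\theta_0$.

A measure on a convex set whose mean is a boundary point is carried by a supporting hyperplane. So the affine hull $V$ of the support of this posterior has dimension $d'<d$. For the same reason, $\theta_0$ is in the relative interior of $\Theta\cap V$.

Take a small closed ball $B$ in $V$ around $\theta_0$. On $B$, we have $D(q_{\theta'}\|q_\theta)\le C|\theta-\theta'|^2$. Outside $B$, the divergence $D(g\|q_\theta)$ is bounded away from zero on $\Theta\cap V$, so $\Pi(B)>0$ by Lemma III.5. Cover $B$ by $O(s^{d'/2})$ balls of radius $s^{-1/2}$ centered in $B$. Applying (6) at the center of the heaviest one shows that $\varphi(s)$ is at least of order $s^{-d'/2}$. This contradicts $\varphi(s)\sim(2\pi/s)^{d/2}$.

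Hence $\Theta$ is open and $\Pi=J$. By (3), NML equals $L(x^n)/L(x^m)$, and (d) is proved.

*The remaining claims.* By (3), $R_n(x^m)=n\log c-\log\varphi(n)+\log L(x^m)$, which gives (2).

If $\Pi'$ also satisfies (c), then $L'(x^n)/L(x^n)$ is symmetric and depends only on $x^m$, so it is constant. Uniqueness in de Finetti's theorem, applied to $w\Pi'$ and $w\Pi$, shows that the priors are proportional.

Finally, let $R_n=o(n)$, so that $c=1$ and $\mathcal P\subseteq\mathcal G$. By Lemma III.5 and Pinsker's inequality, each $p\in\mathcal P$ is an $L^1$ limit of members of $\mathcal E$. If $p$ is positive, it belongs to $\mathcal E$, because finite-dimensional function spaces are closed under a.e. convergence. Given $\theta$, choose $a$ as above with mean $\nabla A(\theta)$. Since $M(a)=M_{\mathcal E}(a)$, there are $p_i\in\mathcal P_0$ with $D(q_\theta\|p_i)=T_a(p_i)\to0$. This proves density. □

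In the situation of Theorem III.1, the SNML normalizer after $n$ outcomes is the constant $Z_n=c\,\varphi(n)/\varphi(n+1)$. Its logarithm is $R_{n+1}-R_n$, the regret added by one round.

**Theorem III.10.** *If the conditions of Theorem III.1 hold, then for every $n\ge m$,*
$$d\le e(n+1)\,Z_n/c-n .$$

*Proof.* Assume $d\ge1$, and fix $\theta_0\in\Theta$. Let $\mathbb E$ denote expectation over $y$ with density $q_{\theta_0}$, and put $Y=t(y)-\nabla A(\theta_0)$. Take a balanced $a$ with $|a|=n$ and mean $\nabla A(\theta_0)$. By (3),
$$\frac{Z_n}c=\int\frac{M_{\mathcal E}(a+\delta_y)}{M_{\mathcal E}(a)}\,dy=\mathbb E\sup_\beta\frac{e^{\beta\cdot Y}}{(\mathbb Ee^{\beta\cdot Y})^{n+1}}.\tag{15}$$

Let $\Psi(u)=e^u-1-u$ and $\Psi_1(u)=\int_0^u\Psi(v)\,dv/v$. In the manner of Lewis [11], maximize
$$n^{-1}\log|\det B|-\mathbb E\Psi_1(|BY|)$$
over $d\times d$ matrices $B$. This function is finite for small invertible $B$ and is upper semicontinuous. Since $\Psi_1(u)\ge u^2/4$, it has a maximizer $B$. Put $W=|BY|$.

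Comparing $B$ with $(1-\varepsilon)B$ gives $\mathbb E\Psi(W)\le d/n$. So $\theta_0+B^\top u\in\Theta$ whenever $|u|\le1$. Because $\Theta$ is open, $\mathbb Ee^{(1+\varepsilon)W}<\infty$ for some $\varepsilon>0$, and we may differentiate at $B$. The first-order condition is
$$\mathbb E\big[\Psi(W)W^{-2}(BY)(BY)^\top\big]=I/n .$$
Taking the trace gives $\mathbb Ee^W\ge1+d/n$. Since $\Psi(v)/v^2$ is increasing and $\mathbb EY=0$, every unit vector $u$ satisfies
$$\mathbb Ee^{u\cdot BY}\le1+\mathbb E\Psi(|u\cdot BY|)\le1+1/n .$$
Restricting the supremum in (15) to $\beta=B^\top u$, we obtain
$$\frac{Z_n}c\ge\frac{1+d/n}{(1+1/n)^{n+1}}\ge\frac{n+d}{e(n+1)}.\qquad\square$$

## IV. Examples

**Example IV.1.** Let $\mathcal P$ be the log-concave densities on $\mathbb R$, with $m=2$. For $\mathcal P_0$, take the normalized exponentials of concave piecewise linear functions with rational coefficients. A log-concave density with mean $\mu$ and standard deviation $\sigma$ is at most $(C/\sigma)e^{-|x-\mu|/(C\sigma)}$, for a universal $C$. So $M(x^n)\le C_n(\max_ix_i-\min_ix_i)^{-n}$, and (1) holds.

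If SNML were exchangeable, the proof of Theorem III.1 would make $g_b$ positive for a set of long sequences $b$ of positive measure. Let $I$ be the convex hull of $b$. Restricting $p$ to $I$ and renormalizing shows that $p(b)\le M(b)(\int_Ip)^n$. As $p(b)\to M(b)$, the mass outside $I$ therefore tends to zero, while the values of $p$ at the endpoints of $I$ stay bounded below. By unimodality, $p(y)\to0$ for $y\notin I$, so (8) gives $g_b=0$ outside $I$.

Hence neither SNML nor any Bayesian strategy is optimal at all horizons for this model.

**Example IV.2.** The factor $c$ can exceed $1$. For the positive continuous densities on $[0,1]$ that are bounded by $2$, we have $M(x^n)=2^n$. SNML is uniform, $c=2$ and $d=0$.

On a countable alphabet, however, $c=1$ always. If $\hat p$ is the empirical distribution of $x^n$, then $c^nq_\theta(x^n)\le M(x^n)\le\hat p(x^n)$. So $\log c\le D(\hat p\|q_\theta)$, which can be made arbitrarily small.

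**Example IV.3.** Theorem III.10 is sharp up to a constant factor. On $\{1,\dots,d\}\times(0,\infty)$, consider the $d$-dimensional family $p_\sigma(j,x)=e^{-x/\sigma_j}/\sum_i\sigma_i$. Let $S_j$ be the sum of the observations with label $j$, and let $W=\sum_j\sqrt{S_j}$. Then $M(x^n)=(n/e)^nW^{-2n}$, and
$$\sum_j\int_0^\infty\Big(W-\sqrt{S_j}+\sqrt{S_j+y}\Big)^{-2n-2}dy=\frac{d+2n}{n(2n+1)}\,W^{-2n}.$$
The normalizer is therefore
$$Z_n=\frac1e\Big(1+\frac1n\Big)^{n+1}\frac{d+2n}{2n+1}.$$
It does not depend on the data, so SNML is exchangeable, and $c=1$. At $n=1$, the upper bound of Theorem III.10 equals $(8d+13)/3$.

**Example IV.4.** Common support cannot be dropped. Let $\mathcal X$ consist of the positive real sequences with only finitely many terms above $1$, with the product of Lebesgue measures. Let $\mathcal P$ contain the uniform densities on the boxes $\prod_j(0,\theta_j]$, where $\theta_j$ is an integer power of $2^j$ and all but finitely many $\theta_j$ equal $1$.

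For a.e. sample, the MLE is the smallest such box that contains it. Summing over the ways in which one more outcome can enlarge that box gives
$$Z_n=\prod_{j\ge1}\frac{1-2^{-j(n+1)}}{1-2^{-jn}} .$$
So SNML is exchangeable and has bounded regret, although the model has infinitely many free parameters.

## V. Discussion

For models with common support, Theorem III.1 reduces the search for exchangeable SNML strategies to regular exponential families of finite dimension. Nonsmooth and nonparametric models supply no further strategies. Two questions are not answered here. We do not list the exponential families that occur, which [2] does in dimension one. Nor do we describe the models without common support, where Example IV.4 shows that the answer must take a different form.
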